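# A counterexample to robust Stackelberg controllability for the Stokes equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a robust Stackelberg strategy, a follower and a disturbance play a saddle point of a tracking functional, and a leader must bring the state to rest. For the heat equation this is possible if the leader's region meets the observation region and the penalties are large. The same has been stated for the Stokes system. We show that it is false there. In the unit disc we give an observation region with three smooth components, one of which contains the leader's region. For suitable smooth follower weights, zero target and a dense $G_\delta$ set of cost parameters, generic initial data cannot be driven to rest in any time. For the Navier–Stokes system in the same configuration, leaders cannot be bounded linearly in terms of small initial data.

MSC 35Q30, 93B05, 93B07, 49J20, 91A65

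## 1. Introduction

Robust control treats an unknown force as an opponent. The controller minimizes a cost, the force maximizes it, and one looks for a saddle point. Bewley, Temam and Ziane [3] developed this approach for fluids. In a Stackelberg hierarchy a further control, the leader, is announced first, and the other two players respond to it. We ask whether the leader can stop the fluid in spite of their response.

Let $\Omega$ be the unit disc of $\mathbb R^2$, let $T>0$, and put $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. Given open sets $\omega,\mathcal O\subset\Omega$, consider
$$
\begin{cases}
y_t-\Delta y+\tau(y\cdot\nabla)y+\nabla p=h1_\omega+v\chi+\psi,\quad \nabla\cdot y=0&\text{in }Q,\\
y=0&\text{on }\Sigma,\\
y(\cdot,0)=y_0&\text{in }\Omega .
\end{cases}\tag{1.1}
$$
This is the Stokes system for $\tau=0$ and the Navier–Stokes system for $\tau=1$. The leader is $h\in L^2(\omega\times(0,T))^2$, the follower is $v\in L^2(\mathcal O\times(0,T))^2$, and the disturbance is $\psi\in L^2(Q)^2$. The weight $\chi\ge0$ is smooth, with support $\overline{\mathcal O}$. The follower observes the state on an open set $\mathcal O_d$.

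For heat equations, Araruna, Fernández-Cara and Santos [1] obtained hierarchical exact controllability, and Hernández-Santamaría and de Teresa [10] added the disturbance. Both works assume large penalties and
$$\omega\cap\mathcal O_d\neq\emptyset .\tag{1.2}$$
For the Stokes system, hierarchical approximate controllability was studied in [9]. Montoya and de Teresa [13] posed the robust problem for (1.1). Under (1.2) and for large penalties, they state null controllability in the linear case [13, Theorem 3.1] and deduce a local nonlinear result. A later result for the Boussinesq system [16] uses a weighted follower functional, which gives a different problem.

Related coupled Stokes systems are known to be null controllable. Condition (1.2) suffices for the one-way coupling that arises in insensitizing control [7, 8], and a Kalman condition settles constant couplings [11]. Negative results are known for Stokes equations with memory [6] and for heat systems with first-order coupling [5]. To our knowledge, no counterexample under (1.2) was known for the problem of [13]. We construct one.

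We write $H$ and $V$ for the closures of the divergence-free test fields in $L^2(\Omega)^2$ and $H_0^1(\Omega)^2$, with $\|y\|_V=\|\nabla y\|_{L^2}$; see [17]. The Leray projector is $\mathbb P$, the Stokes operator is $A$, and its first eigenvalue is $\Lambda$. Norms without a subscript are $L^2$ norms.

### 1.1. The main problem

We use the functional of [13] with target zero, so that every decay assumption on the target holds:
$$
\mathcal J(\psi,v;h)=\frac\mu2\iint_{\mathcal O_d\times(0,T)}|y|^2+\frac{\ell^2}2\iint_{\mathcal O\times(0,T)}\chi|v|^2-\frac{\gamma^2}2\iint_Q|\psi|^2 .
$$
The parameters range over
$$\mathcal P=\{(\mu,\ell,\gamma)\in(0,\infty)^2\times(0,\infty]:\ \gamma>\sqrt\mu/\Lambda\}.$$
The value $\gamma=\infty$ means $\psi=0$, which is the ordinary Stackelberg problem.

**Definition 1.1.** A pair $(\bar\psi,\bar v)$ is a *saddle point* for $h$ if
$$\mathcal J(\psi,\bar v;h)\le \mathcal J(\bar\psi,\bar v;h)\le\mathcal J(\bar\psi,v;h)\quad\text{for all }\psi,v.$$
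We call $h$ a *null leader* for $y_0$ if it has a saddle point whose state satisfies $y(T)=0$.

We now describe the example in polar coordinates $(r,\theta)$. For a small absolute constant $\varepsilon\in(0,1/40)$, put
$$r_1=\varepsilon^2,\quad r_2=2\varepsilon^2,\quad r_3=\varepsilon,\quad r_4=\tfrac1{10},\quad r_5=\tfrac18,$$
$$B=\{r<r_1\},\quad S_1=\{r_2<r<r_3\},\quad S_2=\{r_4<r<r_5\}.$$
We take
$$\mathcal O_d=B\cup S_1\cup S_2,\qquad \mathcal O=\{r_1/2<r<1\},\qquad \emptyset\ne\omega\subset B .$$
Then (1.2) holds. If $\omega\subset\{r<r_1/2\}$, the condition $\omega\cap\mathcal O=\emptyset$ of [13] holds too.

Fix a smooth radial $\chi_0$ that vanishes for $r\le r_1/2$, is positive in $\mathcal O$, and equals $1$ for $r\ge r_1$. Let $G$ be the union of
$$G_1=\{r_1\le r\le r_2\},\quad G_2=\{\tfrac1{20}\le r\le\tfrac1{15}\},\quad G_3=\{\tfrac16\le r\le\tfrac15\}.$$
Our weights belong to
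$$\mathcal X=\{\chi\in C^\infty(\overline\Omega):\ \operatorname{supp}(\chi-\chi_0)\subset G,\ \|\chi-\chi_0\|_\infty<1\}.$$
This is a Baire space for the $C^\infty$ topology.

**Theorem 1.1.** *Let $\tau=0$ and let $\mathcal P_0\subset\mathcal P$ be countable. In the geometry above, for every $\chi$ in a residual subset of $\mathcal X$ there is a dense $G_\delta$ set $\mathcal P_\chi\subset\mathcal P$, containing $\mathcal P_0$, with the following property. For each $(\mu,\ell,\gamma)\in\mathcal P_\chi$, the data $y_0\in V$ that have no null leader for any $T>0$ form a residual subset of $V$.*

For instance, one fixed weight, as close to $\chi_0$ as we wish, gives failure for $\mu=1$ and all integers $\ell,\gamma\ge1$.

**Theorem 1.2.** *Let $\chi$, $(\mu,\ell,\gamma)$ and $y_0$ belong to the sets given by Theorem 1.1, and fix $T>0$. Suppose that $\tau_j\downarrow0$ and that $h_j$ is a null leader for the Navier–Stokes system with datum $\tau_jy_0$. Then $\|h_j\|/\tau_j\to\infty$.*

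**Remark 1.1.** Theorem 1.1 shows that [13, Theorem 3.1], and the Carleman inequality [13, Proposition 3.1] behind it, do not hold under the stated hypotheses. We refer to the arXiv version. After formula (3.21) there, a term with weight $e^{-2a_0s\alpha^*}$ is absorbed by one with weight $e^{-2m_0s\alpha}$, where $m_0>a_0+1$. The quotient of these weights blows up exponentially as $t\to T$, so large $\ell$ and $\gamma$ do not justify this step.

Theorem 1.2 excludes the bound $\|h\|\le C\|y_0\|_V$ that an inverse function argument would give. It does not exclude larger leaders, so it does not disprove the bare existence statement [13, Theorem 1.1].

The proof has two steps.

a) We construct exponential solutions of the adjoint system that the leader cannot see. In $B$, one component vanishes and the other is a potential flow, which the pressure absorbs. This cannot happen for heat equations. A small change of $\chi$ connects this local solution to a whispering gallery mode of the disc.

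b) These solutions make the leader's cost arbitrarily large, and Baire's theorem makes it infinite.

Switching angular modes through a coefficient is an idea from the counterexamples of Pliś [15] and Meshkov [12]. Fitting a coefficient to an invisible eigenfunction, so that the Fattorini test [2] fails, is done in [5]. Our treatment of the final error is close in spirit to Gromov's solvability of underdetermined systems, as used in [4]. The difficulty here is that only one scalar coefficient, in one of the two equations, may be changed, and only by a small amount.

Section 2 treats the saddle point. Section 3 contains the construction, and Section 4 proves the theorems. Section 5 lists open problems. Two technical lemmas are proved in the Appendix.

## 2. The robust control problem

From now on,
$$a=\mu1_{\mathcal O_d},\qquad c=\gamma^{-2}-\ell^{-2}\chi .$$

### 2.1. Linear problem

The following characterization is standard [3, 13]. We include a proof that covers all of $\mathcal P$.

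**Lemma 2.1.** *Let $\tau=0$, $\chi\in\mathcal X$ and $(\mu,\ell,\gamma)\in\mathcal P$. For every $y_0\in H$ and every $h$ there is exactly one saddle point. It is $\bar\psi=\gamma^{-2}z$, $\bar v=-\ell^{-2}z|_{\mathcal O}$, where $(y,z)$ is the unique solution of*
$$y_t+Ay=\mathbb P(h1_\omega+cz),\quad -z_t+Az=\mathbb P(ay),\quad y(0)=y_0,\quad z(T)=0.\tag{2.1}$$
*The linear map $(y_0,h)\mapsto(y,z)\in C([0,T];H)^2$ is bounded. It depends continuously, in operator norm, on the parameters and on $\chi\in L^\infty$.*

*Proof.* The operator $\mathcal Sf(t)=\int_0^te^{-(t-s)A}\mathbb Pf(s)\,ds$ has norm at most $\Lambda^{-1}$ on $L^2(Q)^2$. Hence $\mathcal J$ is concave in $\psi$, and it is convex in $v$. Saddle points are therefore the solutions of the Euler equations, which give (2.1).

For the unknown $\sqrt a\,y$, system (2.1) reads
$$(I-\sqrt a\,\mathcal Sc\,\mathcal S^*\sqrt a)(\sqrt a\,y)=\sqrt a\,\big(e^{-tA}y_0+\mathcal S(h1_\omega)\big).$$
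The operator on the left is self-adjoint. Since $c\le\gamma^{-2}$, it is bounded below by $1-\mu\gamma^{-2}\Lambda^{-2}>0$. All the claims follow. ∎

### 2.2. Nonlinear problem

**Lemma 2.2.** *Let $\chi\in\mathcal X$, $(\mu,\ell,\gamma)\in\mathcal P$ and $\tau_j\downarrow0$. Suppose that the Navier–Stokes system has null leaders of norm $O(\tau_j)$ for the data $\tau_jy_0$ in time $T$. Then the Stokes system has a null leader for $y_0$ in time $T$.*

*Proof.* Divide the states and the forces by $\tau_j$. We obtain (1.1) with $\tau=\tau_j$ and datum $y_0$, a bounded sequence of leaders $h_j$, and saddle points $(\psi_j,v_j)$. Write $g=\sqrt\chi\,v$, and let $\mathcal J_j(\psi,g)$ be the corresponding cost. Then
$$\mathcal J_j(\psi,g_j)\le\mathcal J_j(\psi_j,g)\quad\text{for all }\psi\text{ and all }g=\sqrt\chi\,v.\tag{2.2}$$
For a total force $f$, the energy identity gives $\|y\|_{L^2(Q)}\le\Lambda^{-1}\|f\|+C\|y_0\|$. Taking $\psi=g=0$ in (2.2), we find
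$$\ell^2\|g_j\|^2+\gamma^2\|\psi_j\|^2\le\mu(\Lambda^{-1}\|\psi_j\|+C)^2 .$$
So a subsequence of $(h_j,\psi_j,g_j)$ converges weakly, say to $(h,\bar\psi,\bar g)$.

Whenever the forces converge weakly, the states are bounded in $L^2(0,T;V)\cap H^1(0,T;V')$. They then converge to the Stokes state strongly in $L^2(Q)$, and weakly in $H$ at time $T$. By weak lower semicontinuity of norms, (2.2) passes to the limit. The limit inequality extends by density to all $g\in L^2(\mathcal O\times(0,T))^2$. Its Euler equations give (2.1), and $y(T)=0$. ∎

## 3. Lack of controllability

### 3.1. Modes that the leader cannot see

The main step is the following result.

**Proposition 3.1.** *There is an absolute constant $\varepsilon\in(0,1/40)$ with the following property. Let $\mu>0$, $c_0\in\mathbb R$ and $M\in\mathbb N$. Let $b\in C_c^\infty(\operatorname{int}G)$ be a real trigonometric polynomial in $\theta$, with coefficients depending on $r$. For every large even $n$ there are $\lambda\in[n^2,2n^2]$, a real $b_n\in C_c^\infty(\operatorname{int}G)$ with $\|b_n\|_{C^M}\le1/n$, and $\Phi,\Theta\in V$ such that*
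$$A\Phi-\lambda\Phi=\mathbb P(a\Theta),\qquad A\Theta+\lambda\Theta=\mathbb P\big((c_0+b+b_n)\Phi\big),\tag{3.1}$$
$$\Phi\not\equiv0,\qquad \Phi=0\ \text{ in }B .$$

Below, $C$ denotes constants independent of $n$, while $C_0$ denotes absolute constants, independent also of $\varepsilon$. Estimates hold for $n$ beyond a threshold that may depend on all the data. In particular, a factor $Cn^C$ can be absorbed into $C_0^n$.

We seek $\Phi=\nabla^\perp u$ and $\Theta=\nabla^\perp w$ with $u,w\in H_0^2(\Omega)$. Put $L=\Delta(\Delta-\lambda)$. Since $\Omega$ is simply connected, (3.1) with a coefficient $c$ is equivalent to
$$\Delta(\Delta+\lambda)u+\operatorname{div}(a\nabla w)=0,\tag{3.2}$$
$$Lw+\operatorname{div}(c\nabla u)=0.\tag{3.3}$$
A *free solution* is a solution of (3.2)–(3.3) in an annulus with $c=c_0$. A function has *mode $q$* if it is a radial profile times $\cos q\theta$ or $\sin q\theta$. We use the same letter for the function and its profile.

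We need five lemmas. In the first two, $n/3\le q\le2n$ and $n^2\le\lambda\le2n^2$.

Set $D=r\partial_r$, $P=\lambda^{-1}(\Delta+\lambda)u$ and $\widetilde P=\lambda^{-1}(\Delta-\lambda)w$. For a pair of mode $q$, define $Z=(X,\widetilde X)$ by
$$X=\Big(u,\ \frac{Du}q,\ P,\ \frac{DP+\lambda^{-1}aDw}q\Big),\qquad \widetilde X=\Big(w,\ \frac{Dw}q,\ \widetilde P,\ \frac{D\widetilde P+\lambda^{-1}c_0Du}q\Big).$$
Free solutions correspond to Lipschitz solutions of
$$
\begin{aligned}
DX_1&=qX_2,& D\widetilde X_1&=q\widetilde X_2,\\
DX_2&=qX_1+\lambda r^2q^{-1}(X_3-X_1),\quad& D\widetilde X_2&=q\widetilde X_1+\lambda r^2q^{-1}(\widetilde X_3+\widetilde X_1),\\
DX_3&=qX_4-q\lambda^{-1}a\widetilde X_2,& D\widetilde X_3&=q\widetilde X_4-q\lambda^{-1}c_0X_2,\\
DX_4&=qX_3+q\lambda^{-1}a\widetilde X_1,& D\widetilde X_4&=q\widetilde X_3+q\lambda^{-1}c_0X_1 .
\end{aligned}\tag{3.4}
$$
The transmission conditions on $\partial\mathcal O_d$ are exactly the continuity of $Z$. For a finite sum of modes, $X$ and $Z$ denote the collections of these vectors.

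**Lemma 3.1.** *A free solution of mode $q$ extends uniquely to $r_1\le r\le1$, and*
$$|Z(r')|\le e^{6n}\max(r/r',r'/r)^{q+1}|Z(r)| .$$
*Where $a=0$, the vector $X$ solves a closed system. Away from $\partial\mathcal O_d$, each derivative of $(u,w)$ is bounded by $Cn^C|Z|$.*

*Proof.* System (3.4) gives $|DZ|\le(q+12nr^2+1)|Z|$, and we apply Gronwall's lemma. The other claims are read off from (3.4). ∎

The next lemma says that an annulus of $\mathcal O_d$ can join any two sets of Cauchy data for $u$, if $w$ is left unconstrained.

**Lemma 3.2.** *Let $S=\{r'<r<r''\}$ be $S_1$ or $S_2$. For all $X',X''\in\mathbb R^4$ there is a free solution of mode $q$ in $S$ with*
$$X(r')=X',\qquad X(r'')=X'',\qquad \sup_S|Z|\le Cn^C(|X'|+|X''|).$$

*Proof.* The first three components prescribe $u,u_r,u_{rr}$ at both ends. With these data we solve
$$\Delta(\Delta^2-\lambda^2-\mu c_0)u=0 .\tag{3.5}$$
To see that this is possible, note that functions of mode $q$ on $S$ satisfy $\|\nabla f\|\ge8q\|f\|$. If also $f\in H_0^3(S)$, then
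$$\|\nabla f\|^2\le\|\Delta f\|\,\|f\|\le(8q)^{-2}\|\nabla\Delta f\|\,\|\nabla f\|.$$
Since $(8q)^4\ge50n^4$ and $\lambda^2+\mu c_0\le5n^4$, we obtain
$$\|\nabla\Delta f\|^2-(\lambda^2+\mu c_0)\|\nabla f\|^2\ge\tfrac12\|\nabla\Delta f\|^2 .$$
Subtract the quintic polynomial in $r$ that has the prescribed data, and apply the Lax–Milgram lemma. This gives $u$ with an $H^3$ bound of the required form. The ordinary differential equation (3.5) gives the same for higher derivatives.

Let $F$ be the combination of $r^{q}$ and $r^{-q}$ for which $q^{-1}DF$ equals $X_4'$ at $r'$ and $X_4''$ at $r''$. Then $|F|+q^{-1}|DF|\le C(|X'|+|X''|)$. Put $w=\lambda\mu^{-1}(F-P)$. Equation (3.2) holds because $F$ is harmonic, and the fourth components are correct. Finally, (3.5) gives $Lw=-\mu^{-1}\Delta(\Delta^2-\lambda^2)u=-c_0\Delta u$. ∎

Write $\lambda=k^2$ and $E(r)=J_n(kr)$, where $J_n$ is the Bessel function. When $k/n\to1$, we have on $r_1\le r\le1/4$ (see the Appendix)
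$$(1.3\,r)^n\le E(r)\le(1.4\,r)^n,\qquad \frac{DE}{nE}\to\sqrt{1-r^2}\ \text{ in }C^\infty .\tag{3.6}$$
We call a sequence of functions *negligible* on a set if each of its derivatives is $O(n^{-N})E(r)$ there, uniformly, for every $N$.

**Lemma 3.3.** *For large $n$ there are $k\ge n$, with $k/n\to1$, and a free solution $(u^g,w^g)$ of mode $n$ in $r_2\le r\le1$ such that:*

1. *$u^g$, $w^g$ and their gradients vanish at $r=1$;*
2. *$|Z^g(r_2)|\le CE(r_2)$;*
3. *for $i=2,3$ there are numbers $\kappa_i\to1$ such that $u^g-\kappa_iE\cos n\theta$ is negligible near $G_i$.*

The proof is in the Appendix. From now on, $k$ and $\lambda$ are given by this lemma.

**Lemma 3.4.** *Let $i\in\{2,3\}$ and $N\in\mathbb N$, and let $d$ be the degree of $b$. There is $w_i^b\in C_c^\infty(\operatorname{int}G_i)$, with modes in $[n-d,n+d]$, such that all derivatives of order at most $M$ of*
$$Lw_i^b+\operatorname{div}\big(b\nabla(E\cos n\theta)\big)$$
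*are $O(n^{M+2-N})E(r)$ on $G_i$.*

*Proof.* Let $\mathsf e=Ee^{\mathrm in\theta}$. Then $(\Delta+\lambda)(f\mathsf e)=\mathsf e\,\mathcal Df$, where
$$\mathcal D=\Delta+2(E'/E)\partial_r+2\mathrm inr^{-2}\partial_\theta .$$
By (3.6), the coefficients of $\mathcal D$ are $O(n)$ in $C^\infty$. Therefore
$$L(f\mathsf e)=\mathsf e(\mathcal D-\lambda)(\mathcal D-2\lambda)f=2\lambda^2\mathsf e(1-\mathcal R)f,$$
where the differential operator $\mathcal R$ has coefficients $O(1/n)$ in $C^\infty$ and commutes with rotations. Also $\operatorname{div}(b\nabla\mathsf e)=f_0\mathsf e$ on $G_i$, with $f_0=O(n^2)$ in $C^\infty$. Take
$$w_i^b=-(2\lambda^2)^{-1}\operatorname{Re}\Big(\mathsf e\sum_{j<N}\mathcal R^jf_0\Big).$$
The remainder is $\operatorname{Re}(\mathsf e\,\mathcal R^Nf_0)$. ∎

The last lemma removes a small error in (3.3) by changing the coefficient. It involves the profile
$$g_0(\xi)=2\sinh(\xi/2)-\alpha_0^{-1}\sinh(\alpha_0\xi),\qquad\alpha_0=\sqrt{1/4-r_1^2}.\tag{3.7}$$

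**Lemma 3.5.** *Consider a sequence of smooth functions $u$, indexed by even $n$, in one of two situations.*

*(a) $R$ is a fixed closed annulus centred at the origin, in the interior of $G_2$ or $G_3$. Near $R$, the function $u-\kappa E\cos n\theta$ is negligible for some numbers $\kappa\to1$. We put $\mathcal E=E$.*

*(b) $R=\{1\le n\log(r/r_1)\le2\}$ and $u=u(r)\cos(n\theta/2)$, where $u(r_1e^{\xi/n})\to g_0(\xi)$ in $C^\infty([0,3])$. We put $\mathcal E=1$.*

*Then there is $C$ such that the following holds for large $n$. If $f$ is smooth, is supported in $R$, and has zero mean on every circle $r=\mathrm{const}$, there are $w',b'\in C_c^\infty(\operatorname{int}G)$, supported near $R$, with*
$$Lw'+\operatorname{div}(b'\nabla u)=f,\qquad\|b'\|_{C^M}\le n^C\max_{|\beta|\le M}\sup\frac{|\partial^\beta f|}{\mathcal E}.$$

This is also proved in the Appendix.

### 3.2. Proof of Proposition 3.1

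Let $m=n/2$, and let $d$ be the degree of $b$.

**Step 1: a potential flow in $B$.** In $B$ put
$$u^0=0,\qquad w^0=2\lambda\mu^{-1}(r/r_1)^m\cos m\theta .$$
Since $w^0$ is harmonic and $a$ is constant in $B$, this pair solves (3.2)–(3.3) there. It has $X(r_1)=(0,0,0,2)$ and $|Z(r_1)|\le Cn^2$.

Continue $u^0$ across $G_1$ by the closed system for $X$. In the variable $\xi=n\log(r/r_1)$, we get $P=2\sinh(\xi/2)$ and
$$u^0_{\xi\xi}=\tfrac14u^0+\lambda n^{-2}r_1^2e^{2\xi/n}(P-u^0),\qquad u^0=u^0_\xi=0\ \text{ at }\xi=0 .$$
The limit problem is solved by $g_0$. Hence $u^0$ satisfies assumption (b) of Lemma 3.5.

Continue $w^0$ across $G_1$ by solving (3.3) with $c=c_0+b$. In each mode this is (3.4) with a known source coming from $\operatorname{div}(b\nabla u^0)$. Only modes in $[m-d,m+d]$ occur. Lemma 3.1 and Duhamel's formula give $|Z^0|\le C_0^n$ on $G_1$.

Beyond $r_2$, continue $(u^0,w^0)$ as a free solution. Since $r_2=2\varepsilon^2$ and $m=n/2$, Lemma 3.1 gives
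$$|Z^0|\le C_0^n\varepsilon^{-n}\quad\text{for }r_2\le r\le r_4.\tag{3.8}$$

**Step 2: switching on mode $n$.** Put $\delta=\varepsilon^{n/2}/E(r_2)$. By (3.6),
$$\delta E(r)\ge C_0^{-n}\varepsilon^{-3n/2}\quad\text{for }\tfrac1{40}\le r\le\tfrac14 .\tag{3.9}$$
Lemma 3.2 gives a free solution $(u^1,w^1)$ of mode $n$ in $S_1$ with
$$X^1(r_2)=-\delta X^g(r_2),\qquad X^1(r_3)=0 .$$
By Lemma 3.3, it satisfies $|Z^1|\le Cn^C\varepsilon^{n/2}$ in $S_1$. We continue it outwards from $r_3=\varepsilon$ and obtain
$$|Z^1|\le C_0^n\varepsilon^{-n/2}\quad\text{for }r_2\le r\le r_4.\tag{3.10}$$

The sum $\delta(u^g,w^g)+(u^1,w^1)$ has $X(r_2)=0$. Its free continuation inwards to $G_1$ therefore has the form $(0,w^2)$, with
$$Lw^2=0,\qquad|Z^2|\le C_0^n\varepsilon^{n/2}\quad\text{on }G_1.\tag{3.11}$$

**Step 3: switching off the other terms.** On $r_2\le r\le r_4$ put
$$(u^3,w^3)=(u^0,w^0)+(u^1,w^1).$$
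Apply Lemma 3.2 in $S_2$ to each of its finitely many modes. This gives a free solution $(u^4,w^4)$ with
$$X^4(r_4)=X^3(r_4),\qquad X^4(r_5)=0 .$$
Continue it to $1/40\le r\le1$. Since $X$ solves a closed system where $a=0$, we have
$$u^4=u^3\ \text{ for }\tfrac1{40}\le r\le r_4,\qquad u^4=0\ \text{ for }r\ge r_5 .$$
By (3.8) and (3.10), $|Z^3|$ and $|Z^4|$ are at most $C_0^n\varepsilon^{-n}$. By (3.9), on their domains within $1/40\le r\le1/4$,
$$|Z^3|,\ |Z^4|\le(C_0\sqrt\varepsilon)^n\,\delta E(r).\tag{3.12}$$
We now fix $\varepsilon$ so that $C_0\sqrt\varepsilon\le1/2$ in both (3.11) and (3.12).

**Step 4: gluing.** Let $\zeta_1$ be a fixed smooth function of $\xi=n\log(r/r_1)$, equal to $0$ for $\xi\le1$ and to $1$ for $\xi\ge2$. For $i=2,3$, let $\zeta_i(r)$ be a fixed smooth function that passes from $1$ to $0$ in the interior of $G_i$. Define
$$
(u,w)=\begin{cases}
(u^0,\ w^0+\zeta_1w^2),&r\le r_2,\\
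\delta(u^g,w^g)+\big(u^3,\ \zeta_2w^3+(1-\zeta_2)w^4\big),&r_2\le r\le r_4,\\
\delta(u^g,w^g)+(u^4,\ \zeta_3w^4),&r_4\le r\le1 .
\end{cases}
$$
The vectors $Z$ match at $r_1,\dots,r_5$, and $u,w\in H_0^2(\Omega)$. The cutoffs act only on $w$, and they vary only where $a=0$. Hence (3.2) holds in all of $\Omega$.

The error $f=Lw+\operatorname{div}((c_0+b)\nabla u)$ vanishes outside $G$, and
$$
f=\begin{cases}
[L,\zeta_1]w^2&\text{on }G_1,\\
[L,\zeta_2](w^3-w^4)+\operatorname{div}(b\nabla u)&\text{on }G_2,\\
[L,\zeta_3]w^4+\operatorname{div}(b\nabla u)&\text{on }G_3 .
\end{cases}
$$
All its modes are at least $m-2d>0$, so its mean on every circle is zero.

**Step 5: removing the error.** On $G_1$, the error is supported in $1\le\xi\le2$. By (3.11), it is exponentially small together with its derivatives.

Near $G_i$, $i=2,3$, the function $\delta^{-1}u-\kappa_iE\cos n\theta$ is negligible, by Lemma 3.3 and (3.12). The commutator terms, divided by $\delta$, are negligible too. Add $\delta\kappa_iw_i^b$ to $w$. By Lemma 3.4, the new error and its derivatives up to order $M$ are $O(n^{M+2-N})\delta E$. The circular means are still zero, and the support lies in a fixed closed annulus inside $\operatorname{int}G_i$.

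Apply Lemma 3.5(b) on $G_1$, and Lemma 3.5(a), after division by $\delta$, on $G_2$ and $G_3$. We obtain $w',b_n\in C_c^\infty(\operatorname{int}G)$ such that
$$L(w+w')+\operatorname{div}\big((c_0+b+b_n)\nabla u\big)=0 .$$
The function $u$ does not depend on $N$, so neither does the exponent in Lemma 3.5. Choosing $N$ large gives $\|b_n\|_{C^M}\le1/n$.

In this step $w$ was changed only where $a=0$, so (3.2) still holds. Finally, $u=0$ in $B$, and $u=u^0$ is not constant in $G_1$. The fields $\Phi=\nabla^\perp u$ and $\Theta=\nabla^\perp(w+w')$ have the required properties. ∎

### 3.3. A lower bound for the leader in the linear system

**Lemma 3.6.** *Let $\lambda>0$ satisfy $\lambda^2\ge\mu\|c\|_\infty$. Suppose that $\Phi,\Theta\in V$ satisfy*
$$A\Phi-\lambda\Phi=\mathbb P(a\Theta),\quad A\Theta+\lambda\Theta=\mathbb P(c\Phi),\quad\|\Phi\|=1,\quad\Phi|_\omega=0 .$$
*Then $\|\Phi\|_V\le\sqrt{2\lambda}$, and every null leader $h$ for the Stokes system with $y_0=\Phi$ satisfies*
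$$\lambda\le C_1\|c\|_\infty(1+\|h\|).$$
*Here $C_1$ is any constant such that $\|z(0)\|\le C_1(\|y_0\|+\|h\|)$ in (2.1).*

*Proof.* Testing the second equation with $\Theta$ gives $\|\Theta\|\le\|c\|_\infty/\lambda$. Testing the first with $\Phi$ then gives $\|\Phi\|_V^2\le2\lambda$.

For a solution of (2.1), we have
$$\frac d{dt}(y,\Phi)=-\lambda(y,\Phi)-(ay,\Theta)+(cz,\Phi),$$
$$\frac d{dt}(z,\Theta)=-\lambda(z,\Theta)-(ay,\Theta)+(cz,\Phi).$$
The leader does not appear, because $\Phi|_\omega=0$. Thus $(y,\Phi)-(z,\Theta)$ is a multiple of $e^{-\lambda t}$. If $y(T)=0$, it vanishes at $T$, and hence at $0$. Therefore
$$1=(z(0),\Theta)\le C_1(1+\|h\|)\,\|c\|_\infty/\lambda .\qquad∎$$

## 4. Proof of the main results

*Proof of Theorem 1.1.* It suffices to take $\omega=B$. It also suffices to consider integer $T$, since a solution of (2.1) with $y(T)=0$ extends by zero to any longer interval.

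For $T,K\in\mathbb N$, let $F_{T,K}$ be the set of $(\chi,\mathsf p)\in\mathcal X\times\mathcal P$ for which every $y_0\in V$ has a null leader in time $T$ with $\|h\|\le K\|y_0\|_V$. This set is closed, by Lemma 2.1 and weak compactness of bounded sets of leaders.

Fix $\mathsf p=(\mu,\ell,\gamma)$. We claim that $\{\chi:(\chi,\mathsf p)\in F_{T,K}\}$ has empty interior.

A smooth function supported in $G$ is flat on $\partial G$. By radial cutoff and truncation of its Fourier series, it is a $C^\infty$ limit of trigonometric polynomials with compact support in $\operatorname{int}G$. So every nonempty open subset of $\mathcal X$ contains, for some $M$, a $C^M$ ball of $\mathcal X$ whose centre $\chi$ differs from $\chi_0$ by such a polynomial.

Apply Proposition 3.1 with
$$c_0=\gamma^{-2}-\ell^{-2},\qquad b=-\ell^{-2}(\chi-\chi_0).$$
For large $n$, the weight $\chi_n=\chi-\ell^2b_n$ lies in the ball. Its coefficient $\gamma^{-2}-\ell^{-2}\chi_n$ equals $c_0+b+b_n$ outside $B$, and $\Phi=0$ in $B$. After normalization, Lemma 3.6 applies, with constants independent of $n$. If $(\chi_n,\mathsf p)\in F_{T,K}$, it gives
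$$\lambda\le C(1+K\sqrt{2\lambda}).$$
This is false for large $n$, and the claim follows.

Enlarge $\mathcal P_0$ to a countable dense subset of $\mathcal P$. By Baire's theorem, for all $\chi$ in a residual subset of $\mathcal X$, the set
$$\mathcal P_\chi=\Big\{\mathsf p:\ (\chi,\mathsf p)\notin\bigcup_{T,K}F_{T,K}\Big\}$$
contains $\mathcal P_0$. It is then a dense $G_\delta$ set.

Fix such a $\chi$ and $\mathsf p\in\mathcal P_\chi$. Let $V_{T,K}$ be the set of $y_0\in V$ that have a null leader in time $T$ of norm at most $K$. This set is closed, convex and symmetric. If it had an interior point, it would contain a ball centred at $0$. By linearity, $(\chi,\mathsf p)$ would then belong to some $F_{T,K'}$, which is excluded. Hence $\bigcup_{T,K}V_{T,K}$ is meagre in $V$. ∎

*Proof of Theorem 1.2.* If $\|h_j\|/\tau_j$ had a bounded subsequence, Lemma 2.2 would give a Stokes null leader for $y_0$. This contradicts the choice of $y_0$. ∎

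## 5. Conclusion and open problems

For the Stokes system, placing the leader inside the observation region does not guarantee null controllability, and no lower bound on the penalties restores it. This is so with or without the disturbance. The reason is that the leader detects the second adjoint variable only up to a gradient. The example leaves the following questions.

- Our set $\mathcal O_d$ has three components, and both annuli are used in the proof. Is (1.2) sufficient when $\mathcal O_d$ is connected?
- The set $\mathcal P_\chi$ is large in the sense of category. Can the set of bad parameters have positive Lebesgue measure?
- Our weights come from a category argument. Can failure occur for an explicit weight, such as the characteristic function of a smooth set?
- The construction uses scalar stream functions. Is there a similar example in dimension three?

## 6. Appendix: some technical results

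### 6.1. Bessel functions and the proof of Lemma 3.3

We use classical facts from [14, §§10.19, 10.21, 10.41]. Let $k/n\to1$. The positive zeros of $J_n$ satisfy $j_{n,i}>n$ and $\sum_ij_{n,i}^{-2}=1/(4n+4)$, and
$$E(r)=\frac{(kr/2)^n}{n!}\prod_i\Big(1-\frac{k^2r^2}{j_{n,i}^2}\Big).$$
With Stirling's formula, this gives the first part of (3.6). It also shows that $r^{-n}E$ decreases on $(0,1/4]$, and that $DE/(nE)$ is holomorphic and uniformly bounded for complex $|r|\le1/2$. Debye's expansions identify its limit as $\sqrt{1-r^2}$. Vitali's theorem then gives the second part of (3.6). In particular, $E$ increases on $[r_1,1/4]$.

The same expansions, and those for the modified Bessel functions, give
$$|Y_n(kr)|+|Y_n'(kr)|\le\frac C{nE(r)}\quad\text{on }[r_1,\tfrac14],\tag{6.1}$$
$$K_n(kr)+|K_n'(kr)|\le\frac C{nI_n(kr)},\qquad\frac{krI_n'(kr)}{nI_n(kr)}\to\sqrt{1+r^2}\quad\text{uniformly on }[r_1,1].\tag{6.2}$$
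Moreover, $r^{-n}I_n(kr)$ increases.

Finally, $j_{n+1,1}=n+O(n^{1/3})$. For $|k-j_{n+1,1}|\le1$, the Airy approximation gives
$$|J_n(k)|+|Y_n(k)|+|Y_n'(k)|\le C,\qquad-J_{n+1}'(k)\ge n^{-2/3}/C.\tag{6.3}$$

*Proof of Lemma 3.3.* Let $|k-j_{n+1,1}|\le1$ and $\mathcal I=[r_2,r_3]\cup[r_4,r_5]$. We work with profiles of $\cos n\theta$. Write $r_<=\min(r,s)$ and $r_>=\max(r,s)$. The kernels
$$\mathcal G_0=\frac1{2n}\Big(\frac{r_<}{r_>}\Big)^n,\quad\mathcal G_1=-\frac\pi2J_n(kr_<)Y_n(kr_>),\quad\mathcal G_2=I_n(kr_<)K_n(kr_>)$$
are Green functions in mode $n$ of $-\Delta$, $-\Delta-\lambda$ and $-\Delta+\lambda$, for the measure $s\,ds$. For $w\in C^1(\mathcal I)$, set
$$T_lw(r)=-\frac\mu\lambda\int_{\mathcal I}\big(\partial_s\mathcal G_l\,w'+n^2s^{-2}\mathcal G_l\,w\big)s\,ds .$$
This is the $l$-th Green operator applied to $\lambda^{-1}F$, where $F=\operatorname{div}(\mu1_{S_1\cup S_2}\nabla w)$. Define
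$$u=E+(T_0-T_1)w+\alpha r^n,\qquad\tilde u=(T_2-T_0)w+\beta r^n+\beta'\frac{I_n(kr)}{I_n(k)} .$$
The constants are fixed by $u(1)=\tilde u(1)=\tilde u'(1)=0$. By (6.2), the system for $\beta,\beta'$ has a bounded inverse. We have
$$\Delta(\Delta+\lambda)u=L\tilde u=-F,\qquad L(u-\tilde u)=-2\lambda\Delta u .$$
So we obtain a free solution in $r\ge r_2$ if we solve
$$w=\frac{c_0}{2\lambda}(u-\tilde u)\quad\text{on }\mathcal I\tag{6.4}$$
and extend $w$ by the same formula.

For $i,j\le1$ and $r\ne s$ in $[r_2,1/4]$, the facts above give
$$|\partial_r^i\partial_s^j\mathcal G_l|\le Cn^{i+j-1}\frac{E(r_<)}{E(r_>)}\le Cn^{i+j-1}\frac{E(r)}{E(s)} .\tag{6.5}$$
Use the norm $\|w\|_*=\sup_{\mathcal I}(|w|+|w'|/n)/E$. When we differentiate $T_lw$, the jump of $\partial_s\mathcal G_l$ at $s=r$ adds a term of size $\mu\lambda^{-1}|w'(r)|$. Together with (6.5), this gives
$$\|T_lw\|_*\le Cn^{-1}\|w\|_* .$$
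At $r=1$, the kernels and these derivatives are bounded by a power of $n$, by (6.2) and (6.3). Since $E\le(1.4/8)^n$ on $\mathcal I$, we get
$$|T_lw(1)|+|(T_lw)'(1)|+|\alpha+J_n(k)|+|\beta|+|\beta'|\le C2^{-n}\|w\|_* .$$
Also $I_n(kr)/I_n(k)\le r^n\le1.3^{-n}E(r)$ for $r_2\le r\le1/4$.

It follows that the right side of (6.4) is an affine contraction with constant $O(n^{-3})$. Its fixed point depends continuously on $k$ and satisfies $\|w\|_*=O(n^{-2})$. For this fixed point,
$$u'(1)=kJ_n'(k)-nJ_n(k)+O(2^{-n})=-kJ_{n+1}(k)+O(2^{-n}).$$
By (6.3), this changes sign on $|k-j_{n+1,1}|\le1$. We choose $k$ so that $u'(1)=0$, which proves property 1.

Property 2 follows from the estimates above and the identities
$$P=T_0w+\alpha r^n,\qquad\lambda\widetilde P=\tfrac12c_0(\alpha+\beta)r^n-c_0u .$$

For property 3, let $r$ be near $G_2$ or $G_3$, at a fixed distance from $\mathcal I$. The part $s>r$ of $T_1w$ is $E$ times a constant of size $O(n^{-3})$, which we include in $\kappa_i$. The other terms of $u-E$ are multiples of $r^{\pm n}$ and $Y_n(kr)$. Relative to $E(r)$, each is bounded by a power of $n$ times one of
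$$1.3^{-n},\qquad\sup_{s\in\mathcal I,\ s<r}\frac{E(s)^2}{E(r)^2},\qquad\sup_{s\in\mathcal I,\ s>r}\frac{r^nE(s)}{s^nE(r)} .$$
All three are exponentially small, by (3.6). Differentiation costs only powers of $n$. ∎

### 6.2. Proof of Lemma 3.5

In the next two lemmas, $\nabla$ and $\Delta$ refer to Cartesian variables $(\xi,\eta)$.

**Lemma 6.1.** *Let $U=g(\xi)\cos\nu\eta$ and $\mathcal L=\Delta(\Delta-\rho^2)$, in one of two cases:*

*(a) $\nu=1$, $0<\rho<1$ and $g=e^{\xi\sqrt{1-\rho^2}}$, with $\xi\in\mathbb R$;*

*(b) $\nu=1/2$, $\rho=r_1$ and $g=g_0$, with $\xi>0$.*

*Then $\nabla U$ does not vanish. Every smooth solution of $\mathcal LW=0$, $\nabla U\cdot\nabla W=0$ on a connected open set is constant.*

*Proof.* We have $g,g'>0$, so $\nabla U\ne0$. Let $\Gamma>0$ solve $\Gamma'/\Gamma=\nu^2g/g'$, and put $\sigma=\Gamma(\xi)\sin\nu\eta$. Then $\nabla U\cdot\nabla\sigma=0$ and $\nabla\sigma\ne0$. So locally $W=\phi(\sigma)$, and
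$$0=\mathcal LW=\sum_{i=1}^4a_i(\xi,\eta)\,\phi^{(i)}(\sigma).$$
Here $a_i$ is a homogeneous polynomial of degree $i$ in the derivatives of $\sigma$, and $a_4=|\nabla\sigma|^4$.

Fix a level curve of $\sigma$. The numbers $\phi^{(i)}(\sigma)$ are constant on it, so the identity extends by analyticity along the whole connected curve. As $\Gamma$ increases to infinity, $\xi$ is unbounded above on this curve. For large $\xi$, the function $g/g'$ has a positive limit and bounded derivatives. Hence $a_4\ge\Gamma^4/C$ and $|a_i|\le C\Gamma^i$. Letting $\xi\to\infty$ gives $\phi^{(4)}=0$.

Thus $\phi$ is a polynomial, and $\mathcal L(\phi(\sigma))=0$ everywhere by analyticity. Suppose that its degree is $j\ge1$. The highest Fourier mode in $\eta$ gives
$$(\partial_\xi^2-j^2\nu^2)(\partial_\xi^2-j^2\nu^2-\rho^2)\,\Gamma^j=0.\tag{6.6}$$

In case (a), $\Gamma^j$ is a multiple of $e^{j\xi/\sqrt{1-\rho^2}}$. This contradicts (6.6), because $j^2/(1-\rho^2)>j^2+\rho^2$.

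In case (b), $g/g'=\xi/3+O(\xi^3)$ extends to an odd analytic function on $\mathbb R$, so $\Gamma$ is even. Also $\Gamma'/\Gamma\to\nu$ at $+\infty$. By (6.6), $\Gamma^j$ must be a multiple of $\cosh j\nu\xi$. Then $\Gamma'/\Gamma$ has slope $j\nu^2$ at $0$, whereas its slope is $\nu^2/3$. This is again a contradiction. ∎

Let $\mathbb D$ be the disc of radius $1/2$ centred at $0$. We consider triples $(\alpha,\beta,U)\in C^\infty(\overline{\mathbb D})\times\mathbb R\times C^\infty(\overline{\mathbb D})$. A *model* is a triple $(1,\rho^2,U)$ obtained from Lemma 6.1 by a translation.

**Lemma 6.2.** *Fix $M$. Each model has a neighbourhood $\mathcal U$, and numbers $d_0,C>0$, with the following property. Let $(\alpha,\beta,U)\in\mathcal U$. Let $f$ be smooth, have integral zero, and be supported within distance $d_0$ of $0$. Then there are $w,b\in C_c^\infty(\mathbb D)$ with*
$$\Delta(\alpha\Delta w-\beta w)+\operatorname{div}(b\nabla U)=f,\qquad\|b\|_{C^M}\le C\|f\|_{C^M}.$$

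*Proof.* Write $\mathcal L'w=\Delta(\alpha\Delta w-\beta w)$. Follow the flow of $\nabla U$ from a fixed short segment through $0$, transversal to the model field. This gives coordinates $(s,\sigma)\in(-d_1,d_1)^2$ in which $\nabla U=\partial_s$. They depend continuously on $U$ in $C^\infty$. For $\mathcal U$ small, the box lies in $\mathbb D$ and contains a fixed closed disc of radius $d_0$.

Let $\mathsf m\,ds\,d\sigma$ be the area element, and put $\Pi f(\sigma)=\int f\,\mathsf m\,ds$. We have $\operatorname{div}(b\nabla U)=\mathsf m^{-1}\partial_s(\mathsf mb)$. It therefore suffices to find $w$, compactly supported in the box, with
$$\Pi(f-\mathcal L'w)=0,\qquad\|w\|_{C^{M+4}}\le C\|f\|_{C^M}.\tag{6.7}$$
Indeed, $b=\mathsf m^{-1}\int_{-d_1}^s(f-\mathcal L'w)\,\mathsf m\,ds$ then has compact support and the required bound.

Fix a nonzero $\zeta\ge0$ in $C_c^\infty(-d_1,d_1)$, and set
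$$\mathcal N\phi=\Pi\mathcal L'\big(\zeta(s)\phi(\sigma)\big).$$
This is an ordinary differential operator of order four. Its leading coefficient $\int\zeta\alpha|\nabla\sigma|^4\mathsf m\,ds$ is positive. For a compactly supported $F$, the equation $\mathcal N\phi=F$ has a compactly supported solution exactly when $F$ is orthogonal to the kernel of the formal adjoint $\mathcal N^*$.

Since $\int\mathcal L'w=0$ for every test function $w$, this kernel contains $1$. Complete it to a basis $1,\phi_1,\phi_2,\phi_3$, with $\phi_i^{(j)}(0)=\delta_{ij}$ for $0\le j\le3$.

For the model, the three functions $\mathcal L(\phi_i(\sigma))$ are linearly independent in the box, by Lemma 6.1. Since $\mathcal L$ is formally self-adjoint, there are test functions $w_1,w_2,w_3$ in the box for which the matrix
$$\Big(\int\phi_i\,\Pi\mathcal L'w_l\,d\sigma\Big)_{1\le i,l\le3}$$
is invertible. By continuity, it has a uniformly bounded inverse on a small $\mathcal U$.

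Choose numbers $t_l=O(\|f\|_\infty)$ such that $F=\Pi(f-\sum t_l\mathcal L'w_l)$ is orthogonal to $\phi_1,\phi_2,\phi_3$. It is orthogonal to $1$ because $\int f=0$. Solve $\mathcal N\phi=F$ with compact support. Then $\|\phi\|_{C^{M+4}}\le C\|f\|_{C^M}$, and $w=\zeta\phi+\sum t_lw_l$ satisfies (6.7). ∎

*Proof of Lemma 3.5.* Fix a point of $R$. Let $\rho$ be its radius in case (a), and let $\rho=r_1$ in case (b). Use the conformal variables
$$\xi=n\log(r/\rho),\qquad\eta=n\theta .$$
Put $U=u/\mathcal E(\rho)$ and $\hat w=n^2w'/(\rho^2\mathcal E(\rho))$. The equation to be solved becomes
$$\Delta\big(e^{-2\xi/n}\Delta\hat w-\lambda\rho^2n^{-2}\hat w\big)+\operatorname{div}(b'\nabla U)=\frac{r^2f}{n^2\mathcal E(\rho)} .$$

Translate the chosen point to the origin. By (3.6) and the assumptions, the triple $(e^{-2\xi/n},\lambda\rho^2n^{-2},U)$ approaches a compact family of models, uniformly with respect to the point. The family is compact because $\rho$ and the shift in $\xi$ range over compact sets, and the models are periodic in $\eta$. Cover it by finitely many neighbourhoods from Lemma 6.2. For large $n$, that lemma then applies at every point of $R$ with the same $d_0$ and $C$.

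Since the circular means of $f$ vanish, $f=\partial_\theta F$ with $F=\int_0^\theta f$, and $F$ is smooth and supported in $R$. Take a partition of unity $(\zeta_j)$ on $R$ with $O(n^2)$ elements. We require each element to be supported within distance $d_0$ of a point of $R$, and to have uniformly bounded derivatives, both in the variables $(\xi,\eta)$. Then
$$f=\sum_j\partial_\theta(\zeta_jF).$$
Each term, multiplied by $r^2$, has integral zero in $(\xi,\eta)$. Apply Lemma 6.2 to each term and add the solutions.

On each of these discs, $\mathcal E(r)/\mathcal E(\rho)$ is bounded. The change of variables and the summation cost only a fixed power of $n$, which gives the stated estimate. The supports lie within distance $1/2$ of $R$ in the variable $\xi$, and hence in $\operatorname{int}G$. ∎
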